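# Phase Shifter Ranges Guaranteeing Zero Duality Gap for Optimal Power Flow with Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sojoudi and Lavaei proved that the optimal power flow (OPF) problem of a network with resistive-inductive lines has zero duality gap if load over-satisfaction is allowed and every line outside a spanning tree carries an ideal phase shifter of unlimited range. This paper keeps the other assumptions and removes the need for unlimited ranges. Let the shift on line $e$ be confined to $[-\beta_e,\beta_e]$. The gap is zero for all loads, limits and convex costs if, in every subnetwork, the $\beta_e$ add up to at least $\pi$ per independent cycle. Where this fails, it suffices that the ranges make up for the line angle limits around the cycles of one efficiently computable subnetwork. If every device has a fixed amount of range to spare, its setting can be found in polynomial time. For networks made of sufficiently long corridors of lines with positive resistance and reactance, the requirement of $\pi$ per cycle is necessary up to a factor $9/4$ for every topology, and exactly necessary for series-parallel topologies.

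## I. INTRODUCTION

The optimal power flow (OPF) problem asks for the cheapest way to serve given loads within the limits of an AC network. It is nonconvex, and even its feasibility is NP-hard to decide on trees [1]. Second-order cone and semidefinite relaxations were proposed in [2] and [3], and the duality gap of OPF was studied in [4].

Sojoudi and Lavaei [5, Theorem 5] showed that the gap is zero for all data if loads may be over-satisfied and each line outside a spanning tree has a controllable phase shifter. Farivar and Low [6] obtained the corresponding result for the branch flow model. Later work replaced over-satisfaction by other hypotheses [7], [8], or treated special meshes without shifters, such as weakly cyclic networks of triangles [9]. Recovering the voltage angles remains an obstacle in general meshes [10].

The guarantees for meshed AC networks in [5]–[8] let each shifter take any angle, whereas a real device has a limited range. It is noted in [6] that the spanning-tree placement may call for large angles, and spreading the shifts over all lines by least squares is considered there. This leaves the question of which ranges are enough for all loads and costs.

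The present paper shows that the total range used in [5] may be divided among the lines in any way that leaves each subnetwork $\pi$ per independent cycle (Corollary 1). The theorem of [5] is the case in which this total is concentrated on as few lines as possible. For example, $\pm60^\circ$ on each line is enough for the IEEE 30-bus system, and $\pm360^\circ/g$ on each line is enough for a planar network of girth $g$. A more general condition also exploits line angle limits (Theorem 2). Given a fixed margin in the ranges, the settings are computable in polynomial time (Theorem 3). Converses are proved for lossy networks made of long corridors (Theorem 4).

Several ingredients come from elsewhere. The step that makes the cone constraints tight is Lemma 2 of [5]. As a statement about graphs, the existence assertion in Lemma 3 below is the counterpart for potentials of Jafari's recent results on circular flows [11]; see also [12] for circular colorings. No novelty is claimed for that assertion by itself. It is proved here in a quantitative form because OPF needs the actual settings. The proof uses a weighted version of the least-squares problem of [6], with weights fitted to spanning-tree probabilities as in [13].

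*Notation 1:* The following notation is used throughout.

- $\mathrm i$ is the imaginary unit and $*$ is complex conjugation.
- An inequality between complex numbers applies to the real and imaginary parts separately.
- For a vector $x$ indexed by edges and an edge set $S$, $x(S)=\sum_{e\in S}x_e$.
- $\operatorname{rk}(S)$ is the size of a largest forest in $S$, and $\mu(S)=|S|-\operatorname{rk}(S)$ is the number of independent cycles of $S$.
- $\mathcal H/S$ is the multigraph obtained from $\mathcal H$ by contracting $S$. Loops and parallel edges outside $S$ are kept.

## II. PROBLEM FORMULATION

Let $\mathcal G=(\mathcal N,\mathcal L)$ be a connected network with arbitrarily oriented lines. Bus $k$ has voltage $V_k$, shunt admittance $y_{kk}$, load $P_{D_k}+Q_{D_k}\mathrm i$, generation $P_{G_k}+Q_{G_k}\mathrm i$ and a convex cost $f_k:\mathbf R\to\mathbf R$. As in [5], each line $e$ is resistive-inductive, meaning that its admittance satisfies
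$$y_e^*=|y_e|e^{\mathrm i\psi_e}\neq0,\qquad 0\le\psi_e\le\pi/2 .$$

Line $e=(l,m)$ has an ideal phase shifter with setting $\gamma_e$ and *range* $\beta_e\in[0,\pi]$. The value $\beta_e=0$ means that there is no device, and $\beta_e=\pi$ means an unlimited one. Introduce variables $v_k$ and $W_{lm}=W_{ml}^*$ by
$$v_k=|V_k|^2,\qquad W_{lm}=V_lV_m^*e^{\mathrm i\gamma_e},\qquad |\gamma_e|\le\beta_e. \tag{1}$$
The powers entering the line at its two ends are $S_{lm}=(v_l-W_{lm})y_e^*$ and $S_{ml}=(v_m-W_{ml})y_e^*$.

**OPF:** Minimize $\sum_k f_k(P_{G_k})$ subject to (1) and, for all buses and lines,
$$P_k^{\min}\le P_{G_k}\le P_k^{\max},\qquad Q_k^{\min}\le Q_{G_k}\le Q_k^{\max}, \tag{2a}$$
$$(V_k^{\min})^2\le v_k\le (V_k^{\max})^2, \tag{2b}$$
$$\operatorname{Re}S_{lm}\le P_e^{\max},\qquad \operatorname{Re}S_{ml}\le P_e^{\max}, \tag{2c}$$
$$\pm\operatorname{Im}W_{lm}\le \tan\theta_e\,\operatorname{Re}W_{lm}, \tag{2d}$$
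$$v_ky_{kk}^*+\sum_{m\sim k}S_{km}\le P_{G_k}-P_{D_k}+(Q_{G_k}-Q_{D_k})\mathrm i. \tag{2e}$$

All limits are finite, and the inequality sign in (2e) expresses load over-satisfaction. The angle limit $\theta_e\in(0,\pi/2]$ is regarded as part of the network. By convention, $\theta_e=\pi/2$ means that (2d) is omitted, as it is in [5].

*Dual OPF* attaches multipliers to the affine inequalities (2) and minimizes the Lagrangian subject to (1). Let $p^{\rm opt}$ and $d^{\rm opt}$ be the values of OPF and Dual OPF, with $p^{\rm opt}=+\infty$ if OPF is infeasible. The duality gap is zero if $p^{\rm opt}=d^{\rm opt}$.

**Relaxed OPF (ROPF):** Replace (1) by
$$v_k\ge0,\qquad |W_{lm}|^2\le v_lv_m. \tag{3}$$

This convex problem does not depend on the ranges. Without (2d), it is the problem called RMOPF 3 in [5]. Denote its value by $r^{\rm opt}$.

## III. MAIN RESULTS

### A. Realizable Angles and Zero Duality Gap

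*Definition 1:* A vector $\eta\in\mathbf R^{\mathcal L}$ is *realizable on* $S\subseteq\mathcal L$ if there are bus angles $\alpha_k$ and integers $j_e$ such that
$$\gamma_e:=\eta_e+2\pi j_e-\alpha_l+\alpha_m \tag{4}$$
satisfies $|\gamma_e|\le\beta_e$ for every $e=(l,m)\in S$. It is *realizable* if this holds for $S=\mathcal L$. The same terms apply to any multigraph with ranges.

*Lemma 1:* If every $\eta$ with $|\eta_e|\le\theta_e$ for all $e$ is realizable, then $p^{\rm opt}=d^{\rm opt}=r^{\rm opt}$.

*Proof:* Let $\phi(u)$ be the value of ROPF when the inequalities (2) are loosened by a vector $u$. This function is convex and is finite for large $u$. For bounded $u$ the feasible sets lie in one compact set, so $\phi$ is lower semicontinuous and never $-\infty$. By biconjugation [14], ROPF has the same value as its own dual. That dual minimizes the same Lagrangian as Dual OPF over a larger set. Together with weak duality, this gives $r^{\rm opt}\le d^{\rm opt}\le p^{\rm opt}$.

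Now take a feasible point of ROPF. Following [5, Lemma 2], raise the real part of each $W_{lm}$ to $\sqrt{v_lv_m-(\operatorname{Im}W_{lm})^2}$. Both $S_{lm}$ and $S_{ml}$ change by a nonpositive multiple of $y_e^*$, so (2) still holds. Moreover,
$$W_{lm}=\sqrt{v_lv_m}\,e^{\mathrm i\eta_e}\quad\text{with }|\eta_e|\le\theta_e .$$
Realize $\eta$ as in (4) and put $V_k=\sqrt{v_k}\,e^{\mathrm i\alpha_k}$. Then (1) holds and the cost is unchanged. Hence $p^{\rm opt}\le r^{\rm opt}$. ∎

### B. Distributing the Phase Shifts

In this subsection, $\mathcal H$ is a connected multigraph with $M\ge1$ edges and ranges $\beta_e$. Put $x_e=1-\beta_e/\pi$ and assume that
$$x(S)\le\operatorname{rk}(S)\quad\text{for every edge set }S. \tag{5}$$
This inequality is the same as $\beta(S)\ge\pi\mu(S)$.

Give the edges auxiliary weights $a_e>0$, unrelated to the admittances. Let $Z_{\mathcal H}(a)=\sum_T\prod_{e\in T}a_e$, where $T$ runs over the spanning trees. Choose $T$ with probability proportional to its term, and let $z_e$ be the probability that $e\in T$. Two classical facts are needed [15, Chapters 2 and 4].

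- Let $\Pi$ be the projection onto the vectors of the form $(\alpha_l-\alpha_m)_{e=(l,m)}$ that is orthogonal for $\langle\xi,\xi'\rangle=\sum_ea_e\xi_e\xi'_e$. Then $\Pi_{ee}=z_e$ (Kirchhoff).
- Increasing $a_e$ does not increase $z_f$ for $f\ne e$ (Rayleigh).

The next lemma fits the probabilities to $x$ with weights of polynomial size.

*Lemma 2:* Let $\varepsilon>0$. Start with all weights equal to 1. As long as some edge has $z_e<x_e-2\varepsilon$, multiply its weight by $1+\varepsilon$. At every stage,
$$\max_e a_e\le A:=\big((1+1/\varepsilon)M\big)^{1+1/\varepsilon}.$$
Hence the procedure stops within $M\log A/\log(1+\varepsilon)$ steps, with $z_e\ge x_e-2\varepsilon$ for all $e$.

*Proof:* A step at $e$ multiplies $z_e\le1$ by at most $1+\varepsilon$ and does not increase any other $z_f$. Therefore, at every stage,
$$a_e>1\quad\Longrightarrow\quad z_e\le x_e-\varepsilon. \tag{6}$$

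Fix a stage and a number $t\ge1$. Define
$$a'_e=\min\{a_e,t\},\qquad u_e=\log(a_e/a'_e),\qquad U=\sum_eu_e,\qquad \sigma=\sum_ea'_e/t .$$
Build a forest $F$ greedily from the edges with $u_e>0$, in decreasing order of $u_e$. For each $\tau\ge0$, it contains exactly $\operatorname{rk}(\{u_e>\tau\})$ edges with $u_e>\tau$. Integrating over $\tau$ and using (5) gives
$$u(F)\ge\sum_ex_eu_e. \tag{7}$$

Counting only the trees that contain $F$ yields
$$Z_{\mathcal H}(a)\ge e^{u(F)}\,t^{|F|}\,Z_{\mathcal H/F}(a').$$
On the other hand, each spanning tree of $\mathcal H$ consists of a spanning tree of $\mathcal H/F$ and $|F|$ further edges. Thus
$$Z_{\mathcal H}(a')\le Z_{\mathcal H/F}(a')\,\frac{(t\sigma)^{|F|}}{|F|!}\le e^{\sigma}\,t^{|F|}\,Z_{\mathcal H/F}(a').$$
By Jensen's inequality and these two bounds,
$$\exp\Big(-\sum_eu_ez_e\Big)\le \mathbf E\,e^{-u(T)}=\frac{Z_{\mathcal H}(a')}{Z_{\mathcal H}(a)}\le e^{\sigma-u(F)} .$$
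Since $u_e>0$ implies $a_e>1$, relations (6) and (7) now give $\varepsilon U\le\sigma$.

Regard $h=U+\sigma$ as a function of $s=\log t\ge0$. Differentiating term by term gives $h'=-\sigma$. As $h\le(1+1/\varepsilon)\sigma$ and $\sigma\le M$, it follows that
$$h(s)\le(1+1/\varepsilon)M\,e^{-s/(1+1/\varepsilon)}.$$
At $t=\max_ea_e$ one has $h\ge1$, so $t\le A$. ∎

*Lemma 3:* Assume (5). For every $\eta$ and $\varepsilon>0$, the weights of Lemma 2 and at most $MA/(4\varepsilon)+1$ least-squares computations produce $\alpha$ and $j$ for which (4) satisfies
$$|\gamma_e|\le\beta_e+3\pi\varepsilon\quad\text{for all }e .$$
Moreover, every $\eta$ is realizable.

*Proof:* For an integer vector $j$, choose $\alpha$ by weighted least squares, so that $\gamma=(I-\Pi)(\eta+2\pi j)$. Start with $|\eta_e+2\pi j_e|\le\pi$ for all $e$. Then $\langle\gamma,\gamma\rangle\le\pi^2MA$.

Suppose that $|\gamma_e|>\pi(1-z_e)+\pi\varepsilon$ for some $e$, and subtract $\operatorname{sign}\gamma_e$ from $j_e$. If $1_e$ is the unit vector of $e$, the vector $\zeta=(I-\Pi)1_e$ satisfies $\langle\gamma,\zeta\rangle=a_e\gamma_e$ and $\langle\zeta,\zeta\rangle=a_e(1-z_e)$. Hence $\langle\gamma,\gamma\rangle$ decreases by
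$$4\pi a_e\big(|\gamma_e|-\pi(1-z_e)\big)>4\pi^2\varepsilon .$$
This can happen at most $MA/(4\varepsilon)$ times. Afterwards every edge satisfies
$$|\gamma_e|\le\pi(1-z_e)+\pi\varepsilon\le\beta_e+3\pi\varepsilon .$$

For the last assertion, let $\varepsilon\to0$ and take a limit point of $\alpha$ modulo $2\pi$. ∎

### C. General Networks

Now let the ranges on $\mathcal G$ be arbitrary, and again put $x_e=1-\beta_e/\pi$. The *deficit* of $S\subseteq\mathcal L$ is
$$D(S)=\pi\mu(S)-\beta(S)=\pi\big(x(S)-\operatorname{rk}(S)\big).$$
This function is supermodular, so its maximizers are closed under intersection.

*Definition 2:* The *core* $\mathcal K$ is the smallest set of lines that maximizes $D$.

The core can be computed in polynomial time by submodular minimization [16]. Only the ranges inside it restrict the line angles.

*Theorem 1:* A vector $\eta$ is realizable if and only if it is realizable on $\mathcal K$.

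*Proof:* Only sufficiency needs proof, and one may assume $\mathcal K\neq\mathcal L$. Let $\alpha^0$ realize $\eta$ on $\mathcal K$. For $S\subseteq\mathcal L\setminus\mathcal K$, the inequality $D(S\cup\mathcal K)\le D(\mathcal K)$ reads
$$x(S)\le\operatorname{rk}(S\cup\mathcal K)-\operatorname{rk}(\mathcal K).$$
The right side is the rank of $S$ in $\mathcal G/\mathcal K$, so this multigraph satisfies (5).

Apply Lemma 3 on $\mathcal G/\mathcal K$ to the angles $\eta_e-\alpha^0_l+\alpha^0_m$. The resulting bus angles $\alpha^1$, viewed on $\mathcal G$, are constant on each component of $\mathcal K$. Therefore $\alpha^0+\alpha^1$ realizes $\eta$ on all lines. ∎

The main result follows.

*Theorem 2:* Assume that load over-satisfaction is allowed and that
$$\beta(\mathcal C)\ge\theta(\mathcal C)\quad\text{for every cycle }\mathcal C\subseteq\mathcal K. \tag{8}$$
Then $p^{\rm opt}=d^{\rm opt}=r^{\rm opt}$ for all loads, limits and convex costs.

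*Proof:* Let $|\eta_e|\le\theta_e$ for all $e$. The inequalities $|\eta_e-\alpha_l+\alpha_m|\le\beta_e$, $e\in\mathcal K$, are difference constraints. By the negative-cycle criterion [16], they are solvable if the signed sum of $\eta$ around each cycle $\mathcal C\subseteq\mathcal K$ has absolute value at most $\beta(\mathcal C)$. This follows from (8). Theorem 1 and Lemma 1 complete the proof. ∎

*Corollary 1:* With load over-satisfaction, and with or without angle limits, the duality gap is zero if
$$\beta(S)\ge\pi\mu(S)\quad\text{for every }S\subseteq\mathcal L. \tag{9}$$
Condition (9) holds in each of the following cases:

i) $\beta_e\ge\pi\Pr\{e\notin T\}$ for every line $e$, for some probability distribution on the spanning trees $T$.

ii) $\mathcal G$ is planar, every cycle has at least $g$ lines, and $\beta_e\ge2\pi/g$ for every line $e$.

*Proof:* Condition (9) says that the core is empty, so Theorem 2 applies. For (i), every spanning tree omits at least $\mu(S)$ lines of $S$. For (ii), let $\mu(S)\geq1$. A plane drawing of $S$ has $\mu(S)+1$ faces, each with a cycle in its boundary, so $g(\mu(S)+1)\le2|S|$. ∎

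Theorem 5 of [5] is case (i) for a single tree. With equality in (i), every distribution uses the same total range $\pi(|\mathcal L|-|\mathcal N|+1)$.

Under (8), the optimal generation, voltage magnitudes and line flows come from ROPF and the adjustment in Lemma 1. The next theorem computes the remaining variables. Angles are given as rational multiples of $\pi$.

*Theorem 3:* Fix $\delta\in(0,\pi]$. Assume that (8) holds for the reduced ranges $\beta^0_e=\max\{\beta_e-\delta,0\}$ and their core. Given $\eta$ with $|\eta_e|\le\theta_e$, bus angles and settings that realize $\eta$ within the ranges $\beta$ can be found in polynomial time. The degree of the polynomial is $O(1/\delta)$.

*Proof:* Compute the core for $\beta^0$, solve the difference constraints on it by shortest paths, and contract it as in Theorem 1. The resulting multigraph satisfies (5) for $\beta^0$.

Its lines with $\beta_e^0=0$ have $x_e=1$, so they form a forest $F$. Choose bus angles that make $\gamma_e=0$ on $F$, and contract $F$ in the same way. Condition (5) persists because $x(F)=\operatorname{rk}(F)$.

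If any lines remain, apply Lemmas 2 and 3 with $1/\varepsilon=\lceil3\pi/\delta\rceil$. Each of these lines gets $|\gamma_e|\le\beta_e^0+\delta=\beta_e$. There are $O(|\mathcal L|^{2+1/\varepsilon})$ steps, each consisting of linear algebra with rational numbers of polynomial length. ∎

Without a margin, Theorem 2 still shows that the settings exist, but no polynomial bound for finding them is claimed.

### D. Necessity of the Ranges

Let
$$\kappa=\min_{e\in\mathcal L}\ \min\{\psi_e,\ \pi-2\psi_e,\ \theta_e\}.$$
This number is positive exactly when every line has positive resistance and reactance.

*Definition 3:* A network with $\kappa>0$ has *long corridors* if it is obtained from a multigraph by replacing each edge with a path, called a corridor, of at least $2q+1$ lines, where $q=\lceil2\pi/\kappa\rceil$.

*Lemma 4:* Suppose that the network has long corridors and that some $\eta\in\mathbf R^{\mathcal L}$ is not realizable. Then there is a feasible instance of OPF, with unit voltage magnitudes and nondecreasing convex costs, for which $d^{\rm opt}<p^{\rm opt}$.

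*Proof:* Orient each corridor consistently. Realizability then depends only on the sums of $\eta$ along the corridors, modulo $2\pi$. Let $\mathcal M$ consist of lines number $2,4,\dots,2q$ of every corridor. No two lines of $\mathcal M$ share a bus. Let $X$ be the set of $\xi\in\mathbf R^{\mathcal M}$ whose extension by zero is realizable. This set is closed, contains $0$, and is not all of $\mathbf R^{\mathcal M}$.

*Step 1: a largest empty box.* The maximum-norm distance from $\xi$ to $X$ also depends only on the corridor sums modulo $2\pi$. It therefore attains its maximum $\rho>0$ at a point $\xi^0$ with $|\xi^0_e|\le\pi/q$ for all $e$. Since $0\in X$, one has $\rho\le\pi/q$. The box
$$B=\prod_{e\in\mathcal M}[\xi_e^-,\xi_e^+],\qquad \xi_e^\pm=\xi_e^0\pm\rho,$$
lies in $[-\kappa,\kappa]^{\mathcal M}$, and its interior misses $X$.

The set $X\cap B$ is not contained in a single facet of $B$. Otherwise a slight translation away from that facet would give a closed box disjoint from $X$, contrary to the maximality of $\rho$. Hence there is a finite set $Y\subseteq X\cap B$ that is not contained in any one facet.

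*Step 2: the instance.* Each $\xi\in Y$ gives a point satisfying (1) with all $v_k=1$, with $W_{lm}=e^{\mathrm i\xi_e}$ on $\mathcal M$, and with $W_{lm}=1$ elsewhere. Let $t_k$ be the average over $Y$ of the real part of the left side of (2e). Take zero loads and
$$V_k^{\min}=V_k^{\max}=1,\qquad P_e^{\max}=0\ \ (e\notin\mathcal M),\qquad f_k(P)=\max\{P-t_k,0\}.$$
Make the other limits in (2a) and (2c) wide enough to admit all injections and flows that occur at unit voltage magnitudes. The instance is feasible, as $V_k=1$ and $\gamma=0$ show.

The average of the points of $Y$ satisfies (2) at zero cost, with $P_{G_k}=t_k$ and suitable $Q_{G_k}$. For any nonnegative multipliers, the Lagrangian is thus nonpositive at this average. Being affine in $W$, it is also nonpositive at one of the points of $Y$, with the same generation. Hence $d^{\rm opt}\le0$.

*Step 3: the primal value.* The minimum of OPF is attained. Suppose that it is zero. On a line outside $\mathcal M$, adding the two inequalities (2c) gives $\operatorname{Re}W_{lm}\ge1$. So $W_{lm}=1$, and the line carries no power.

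On $e\in\mathcal M$, write $W_{lm}=e^{\mathrm i\xi_e}$ and $\psi=\psi_e$. Then $\xi\in X$ and
$$\operatorname{Re}S_{lm}=|y_e|\big(\cos\psi-\cos(\psi+\xi_e)\big),\qquad \operatorname{Re}S_{ml}=|y_e|\big(\cos\psi-\cos(\psi-\xi_e)\big).$$
By (2e) and $P_{G_k}\le t_k$, neither quantity exceeds its average over $Y$. On $[-\kappa,\kappa]$, the first expression is strictly increasing and the second strictly decreasing. The choice of $Y$ therefore gives
$$\cos(\psi+\xi_e)>\cos(\psi+\xi_e^+),\qquad \cos(\psi-\xi_e)>\cos(\psi-\xi_e^-).$$
Modulo $2\pi$, the first inequality puts $\xi_e$ in $(-2\psi-\xi_e^+,\ \xi_e^+)$, and the second puts it in $(\xi_e^-,\ 2\psi-\xi_e^-)$. Because $4\psi+\xi_e^+-\xi_e^-\le4\psi+2\kappa\le2\pi$, these arcs meet only in $(\xi_e^-,\xi_e^+)$. Thus $X$ meets the interior of $B$, a contradiction. Hence $p^{\rm opt}>0$. ∎

*Theorem 4:* Suppose that the network has long corridors and that every feasible instance of OPF has zero duality gap. Then:

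i) $\beta(S)\ge\frac49\pi\mu(S)$ for every $S\subseteq\mathcal L$.

ii) If $\mathcal G$ is series-parallel, meaning that it has no $K_4$ minor, then (9) holds.

*Proof:* By Lemma 4, every $\eta$ is realizable. Call this property (R). It is inherited by subgraphs. It is also preserved by deleting a pendant edge, and by merging two edges $e,f$ that meet at a vertex of degree two into one edge of range $\min\{\pi,\beta_e+\beta_f\}$. These two reductions preserve $\mu$ and do not increase the total range.

*Part (i).* Let $\mu=\mu(S)\ge1$, and apply the reductions to $S$ as long as possible. Every component with an edge is then a single loop or has minimum degree at least three. So at most $3\mu$ edges remain.

Let $C$ be a signed fundamental cycle matrix of the reduced graph. It has $\mu$ rows and is totally unimodular. By (4), $C\gamma=C\eta+2\pi Cj$. Hence (R) implies that the translates of the zonotope $\{C\gamma:|\gamma_e|\le\beta_e\}$ by $2\pi\mathbf Z^\mu$ cover $\mathbf R^\mu$. Its volume is therefore at least $(2\pi)^\mu$. The volume formula for zonotopes and Maclaurin's inequality give
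$$\pi^\mu\le\sum_{|J|=\mu}|\det C_J|\prod_{e\in J}\beta_e\le\binom{3\mu}{\mu}\Big(\frac{\beta(S)}{3\mu}\Big)^{\mu}\le\Big(\frac{9\beta(S)}{4\mu}\Big)^{\mu}.$$
The last step uses $\binom{3\mu}{\mu}\le(27/4)^\mu$.

*Part (ii).* It suffices to prove $\beta(E)\ge\pi\mu(E)$ for every series-parallel multigraph with edge set $E$ and property (R). Use induction on $|E|$. If $E\neq\emptyset$, there is a loop, a pair of parallel edges, or a vertex of degree one or two [17].

An edge of range $\pi$ that lies on a cycle can be deleted, which lowers both sides by $\pi$. This handles loops, whose range must be $\pi$ by (R). In the absence of loops, the two reductions handle vertices of degree one or two.

There remain parallel edges $e,f$ with ranges below $\pi$. They exclude two open arcs of values of $\alpha_l-\alpha_m$, of lengths $2(\pi-\beta_e)$ and $2(\pi-\beta_f)$. The choice of $\eta$ places these arcs arbitrarily, so (R) forces
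$$\beta':=\beta_e+\beta_f-\pi\ge0 .$$
Let the arcs overlap by a small amount $\tau>0$. The allowed values then form one closed arc of length $2\beta'+\tau$, with any prescribed center. Letting $\tau\to0$ shows that (R) survives when $e$ and $f$ are replaced by one edge of range $\beta'$. This lowers both sides by $\pi$ and completes the induction. ∎

For series-parallel networks with long corridors, (9) is thus necessary and sufficient for zero duality gap for all data. Exact necessity is not claimed for other networks.

### E. Exact Power Balance

Theorem 1 does not use over-satisfaction, which gives the following.

*Corollary 2:* Assume (9), and impose (2e) as an equality in OPF and ROPF. If ROPF has an optimal solution with $|W_{lm}|^2=v_lv_m$ on every line, then the duality gap is zero.

*Proof:* By Theorem 1, every angle vector is realizable, so this solution has the form (1). The proof of $r^{\rm opt}\le d^{\rm opt}\le p^{\rm opt}$ in Lemma 1 still applies, with each equality written as two inequalities. ∎

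Hence any hypothesis that makes the cone constraints tight, such as those surveyed in [8], can be used with the ranges (9) in place of unlimited shifters.

## IV. EXAMPLES

*Example 1:* The IEEE 30-bus system has 41 lines, so the theorem of [5] asks for 12 unlimited shifters. Consider the following twelve disjoint triples of lines:

- the triangles on buses $\{2,4,6\}$, $\{6,9,10\}$, $\{6,8,28\}$, $\{10,21,22\}$, $\{12,14,15\}$ and $\{27,29,30\}$;
- the paths 2–1–3–4, 2–5–7–6, 12–16–17–10, 15–18–19–20, 15–23–24–22 and 24–25–27–28.

Deleting any one line from each triple leaves a spanning tree. Choose these lines uniformly at random and apply Corollary 1(i). With over-satisfaction, shifters of range $\pm60^\circ$ on these 36 lines guarantee zero duality gap. So does any other division of $180^\circ$ within each triple.

*Example 2:* Take four mutually connected buses whose six lines have $\theta_e=\beta_e=10^\circ$. Join two of them by an additional path of nine lines with $\beta_e=20^\circ$ and no angle limits. Condition (9) fails on the six inner lines, and $\beta(\mathcal C)\ge\theta(\mathcal C)$ fails on every cycle through the path.

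The deficit has maximum $480^\circ$, and the smallest set attaining it consists of the six inner lines. They form the core, on which (8) holds. By Theorem 2, the duality gap is zero under over-satisfaction, although no device exceeds $\pm20^\circ$.

## V. CONCLUSIONS

For resistive-inductive networks with load over-satisfaction, a zero duality gap does not require phase shifters of unlimited range. It is enough that every subnetwork has a total range of $\pi$ per independent cycle or, more generally, that the ranges cover the angle limits around the cycles of the core. With a fixed margin, the settings can be computed in polynomial time. For networks with long corridors, the constant $\pi$ is exact in the series-parallel case and cannot be lowered below $4\pi/9$ for any topology. The exact requirement for other networks, and the complexity of finding the settings without a margin, are left open.

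## REFERENCES

[1] K. Lehmann, A. Grastien and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

[2] R. A. Jabr, "Radial distribution load flow using conic programming," *IEEE Transactions on Power Systems*, vol. 21, no. 3, 2006.

[3] X. Bai, H. Wei, K. Fujisawa and Y. Wang, "Semidefinite programming for optimal power flow problems," *International Journal of Electrical Power & Energy Systems*, vol. 30, 2008.

[4] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, 2012.

[5] S. Sojoudi and J. Lavaei, "Network topologies guaranteeing zero duality gap for optimal power flow problem," manuscript.

[6] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Transactions on Power Systems*, vol. 28, no. 3, 2013; arXiv:1204.4865.

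[7] S. Sojoudi and J. Lavaei, "Convexification of optimal power flow problem by means of phase shifters," in *IEEE SmartGridComm*, 2013.

[8] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 2, 2014.

[9] R. Madani, S. Sojoudi and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Transactions on Power Systems*, vol. 30, no. 1, 2015.

[10] G. Larroux, M. Jacobs and M. Paolone, "On the tightness of the second-order cone relaxation of the optimal power flow with angles recovery in meshed networks," arXiv:2602.16866, 2026.

[11] A. Jafari, "The modular Nash–Williams theorem," arXiv:2610.07034, 2026.

[12] R. Naserasr, "Jaeger conjecture and Jaeger-Zhang conjecture," arXiv:2611.08862, 2026.

[13] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan and A. Saberi, "An O(log n/log log n)-approximation algorithm for the asymmetric traveling salesman problem," *Operations Research*, vol. 65, no. 4, 2017.

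[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[15] R. Lyons and Y. Peres, *Probability on Trees and Networks*, Cambridge University Press, 2016.

[16] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[17] R. J. Duffin, "Topology of series-parallel networks," *Journal of Mathematical Analysis and Applications*, vol. 10, 1965.
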